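\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\GW}{\alpha_{\mathrm{GW}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\title{Value-based Reinforcement Learning Attains the Goemans--Williamson Ratio:\\ An Analysis of the Exploration--Exploitation Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
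Value-based reinforcement learning (RL) is widely used to learn heuristics for combinatorial optimization (CO). Its known guarantees are conditional: they require the optimal value function to be well approximated, and they take the sampling distribution as given. We prove an unconditional guarantee. Fitted Q-iteration with $\varepsilon$-greedy exploration, soft updates, and an affine approximation scheme that knows nothing about the instance attains, in polynomial time and on every weighted graph, any Max-Cut ratio below the Goemans--Williamson constant $0.878\ldots$. The same algorithm attains any ratio below $2/\pi$ for positive semidefinite quadratic maximization. Both constants are optimal under standard hardness assumptions. The algorithm observes only rewards. Its state embedding contains a Gaussian seed that affects neither rewards nor transitions. We show that: (1) the projection in the Bellman update replaces the objective by its semidefinite relaxation; (2) exploration noise moves the iterates off saddle points; and (3) greedy generation performs hyperplane rounding. The result cannot be explained by approximation of the optimal value function, which we show to require exponentially many features.
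\end{abstract}

\section{Introduction}

We study combinatorial optimization (CO) problems of the form
\begin{equation}\label{eq:cop}
\max_{x\in\{\pm1\}^d} g(x;c),\qquad g(x;c)\triangleq c_0+\sum_{i<j}c_{ij}x_ix_j .
\end{equation}
Linear terms can be absorbed by one extra variable, so this family covers unconstrained binary quadratic optimization, including Max-Cut, Max-2SAT, and Ising ground states.

For Max-Cut, the performance of expert-designed algorithms is well understood. A random cut has approximation ratio $1/2$, and greedy construction and single-flip local search do no better in the worst case. Goemans and Williamson \cite{GW} obtained
\[
\GW\triangleq\min_{-1\le t<1}\frac{2\arccos t}{\pi(1-t)}=0.878\ldots
\]
by solving a semidefinite program (SDP) and rounding with a random hyperplane. This constant is optimal under the Unique Games Conjecture \cite{KKMO}, and a recent preprint announces that improving it is NP-hard \cite{OpenAI}. For positive semidefinite objectives, Nesterov \cite{Nesterov} obtained the ratio $2/\pi$, which is NP-hard to improve \cite[Theorem 1.3]{BRS}.

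Reinforcement learning (RL) promises to find heuristics without such expert design, and deep Q-learning (DQL) \cite{Mnih} performs well on Max-Cut benchmarks \cite{Khalil,Barrett}. Davidovich, Shtern, Wasserkrug, and Megiddo \cite{DSWM} gave this practice a theoretical framework. Building on Karp and Held \cite{KH}, they translate a CO problem into an undiscounted Markov decision process (MDP) and analyze fitted value iteration on it. Their analysis fixes the sampling distribution, assumes that the projected Bellman map is a contraction, and bounds the optimality gap through the distance to the optimal value function $V^*$. Earlier analyses of fitted iteration \cite{Munos,Fan} likewise depend on approximation and coverage conditions. The authors of \cite{DSWM} remark that a good solution need not require accuracy on all states, and they leave the exploration--exploitation mechanism to future work. The motivating question thus remains open: can value-based RL provably match an expert-designed algorithm on a hard problem?

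The closest results concern other parts of this question. Caramanis et al.\ \cite{Caramanis} construct solution samplers with benign policy-gradient landscapes, but sampling from them can be computationally hard. Yau et al.\ \cite{Yau} show that graph neural networks modeled on an SDP solver can represent optimal approximation algorithms, and they bound the sample complexity. They do not show that training finds such weights. Maliakal et al.\ \cite{Maliakal} use RL to choose the rounding hyperplane after the SDP has been solved. We know of no earlier proof that value-based RL beats the ratio $1/2$ by a constant on all graphs in polynomial time.

\paragraph{Contribution}
Our main contribution is an analysis of the whole training loop: $\varepsilon$-greedy data collection, fitted Q-iteration (FQI) \cite{Riedmiller}, and a soft update of the weights. With an embedding built from a $k$-dimensional Gaussian seed, the final greedy policy has Max-Cut ratio at least
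\[
\GW\Big(1-\frac1{k-1}-\epsilon\Big)
\]
after polynomially many operations (Corollary~\ref{coro:ratios}). This holds for every graph, every fixed exploration rate in $(0,1)$, every bounded initialization, and every bounded division of the objective into immediate rewards. We assume no contraction, realizability, or coverage. The algorithm contains no relaxation, no normalization of vectors, and no separate rounding step.

We also show that approximation error is the wrong criterion for choosing the embedding here. Any affine scheme that approximates $V^*$ on all graphs, even coarsely, needs $2^{\Omega(d)}$ features (Theorem~\ref{thm:rank}). Moreover, adding the most obvious features to our scheme creates traps of ratio close to $1/2$ (Proposition~\ref{prop:trap}).

The main new step is Lemma~\ref{lem:round}, which computes the outcome of one round of FQI and bounds its noise from below. The rest of the argument adapts known tools. The dynamics that emerge are related to the low-rank methods of Burer and Monteiro \cite{BM} and Wang, Chang, and Kolter \cite{Mixing}. Our potential function is a vector form of Hopfield's \cite{Hopfield}. The bound on stable points follows Mei, Misiakiewicz, Montanari, and Oliveira \cite{MMMO}, to whom the factor $1-1/(k-1)$ is due. The escape argument follows the plan of \cite{Jin,Daneshmand}. The noise condition that \cite{Daneshmand} assumes is here a consequence of exploration.

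\paragraph{Overview}
After an informal account in \S\ref{sec:prologue}, the paper has two parts. In \S\ref{sec:mdp} we set up the MDP, rule out the approximation of $V^*$, and introduce the criterion that replaces it. In \S\ref{sec:rl} we define and analyze the training loop. We conclude in \S\ref{sec:summary}. Proofs for the two parts are in Appendices~\ref{app:mdp} and~\ref{app:rl}.

\subsection{Mathematical Notation}

For vectors and matrices, $\ip\cdot\cdot$ and $\norm\cdot$ are the entrywise Euclidean inner product and norm. The rows of $U\in\R^{d\times k}$ are $U_1,\dots,U_d$. A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal. We write $x_{\le l}$ for the string $x_1\cdots x_l$, and we suppress $c$ from the notation. Throughout, $d\ge2$ and $k\ge3$.

\section{Prologue: Sequence Generation from a Seed}\label{sec:prologue}

A solution of \eqref{eq:cop} is generated one token at a time. Suppose that each episode begins with a random vector $z\sim\mathcal N(0,I_k)$, which is appended to the state and has no other effect. The optimal Q-function ignores $z$. A fitted Q-function need not. If it is linear in the products $x_jz$, then the greedy token at step $i$ is $\sign\ip{\theta_i}{z}$ for a learned vector $\theta_i$. This is hyperplane rounding of the unit vectors $v_i=\theta_i/\norm{\theta_i}$.

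Now collect data with this policy and refit. Given $z$, the effect of token $i$ on the return is proportional to $\sum_jc_{ij}\sign\ip{v_j}{z}$. Least squares keeps only the part that is linear in $z$, and
\[
\E\big[\sign\ip{v_j}{z}\,z\big]=\sqrt{2/\pi}\;v_j .
\]
The refitted $\theta_i$ is therefore proportional to $\sum_jc_{ij}v_j$. This is the gradient of the SDP objective $\sum_{i<j}c_{ij}\ip{v_i}{v_j}$. The true return of the policy has $\frac2\pi\arcsin\ip{v_i}{v_j}$ in place of $\ip{v_i}{v_j}$, and maximizing it is as hard as \eqref{eq:cop}. So the error made by the projection is what makes training tractable.

\begin{theorem}[Informal]
With a Gaussian seed in the state embedding, the exploration--exploitation loop around FQI nearly solves the semidefinite relaxation of \eqref{eq:cop} in polynomial time, and greedy generation rounds the solution.
\end{theorem}

\section{Quadratic CO as an MDP}\label{sec:mdp}

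\subsection{Preliminaries}

We use the Karp--Held MDP of \cite{DSWM} whose states are the strings $x_{\le l}$, $0\le l\le d$. An action $a\in\{\pm1\}$ appends a token, and an episode ends after $d$ steps. Step $l$ earns a reward $r_l(x_{\le l})$, and $\sum_lr_l=g$. There is no discounting. We take $g$ nonconstant and normalize so that
\begin{equation}\label{eq:normal}
\sum_{i<j}|c_{ij}|=1,\qquad \max r_l-\min r_l\le2\quad(l=1,\dots,d).
\end{equation}
The rewards are otherwise arbitrary. For example, one may pay each term of $g$ when its later variable is set, or pay all of $g$ at the end. Let $C$ be the symmetric matrix with off-diagonal entries $c_{ij}$ and zero diagonal. Its absolute row sums, and hence its operator norm, are at most $1$.

\begin{example}[Max-Cut]\label{ex:cut}
Here $g$ is a nonnegative combination of terms $(1-x_ix_j)/2$, and $r_l$ is the weight of the cut edges joining $l$ to earlier vertices. Allowing terms $(1+x_ix_j)/2$ as well covers Max-2SAT \cite{GW}. Indeed, with a reference token $x_0$ denoting truth, the clause $x_i\vee x_j$ has value $[(1+x_0x_i)+(1+x_0x_j)+(1-x_ix_j)]/4$.
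\end{example}

\subsection{Approximation of $V^*$}

The value $V^*(x_{\le l})$ is the largest reward that can still be collected from $x_{\le l}$. The gap bound of \cite[\S3.3]{DSWM} is at least $2(d+1)$ times the uniform error in $V^*$. For Max-Cut it is therefore informative only if that error is an $O(1/d)$ fraction of the total weight. Even a constant fraction is out of reach for an efficient affine scheme shared by all instances.

\begin{theorem}\label{thm:rank}
Let $\mathcal V$ be a linear space of functions on the states. Suppose that, for every Max-Cut instance on $d$ vertices, some $V\in\mathcal V$ satisfies $|V-V^*|\le W/300$ on all states, where $W$ is the total edge weight. Then $\dim\mathcal V\ge2^{\Omega(d)}$.
\end{theorem}

The proof is a form of Sherstov's pattern matrix method \cite{Sherstov}.

\subsection{From Correlation Matrices to Solutions}

For a correlation matrix $X$, let $\hat g(X)\triangleq c_0+\sum_{i<j}c_{ij}X_{ij}$. Let $S^+$ and $S^-$ be the maximum and minimum of $\hat g$, and let $\Gamma\triangleq S^+-S^-$. The extreme values of $g$ satisfy $S^-\le g_{\min}\le g_{\max}\le S^+$. Since $c_{ij}$ is the average of $g(x)x_ix_j$ over the cube, \eqref{eq:normal} gives
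\begin{equation}\label{eq:range}
\Gamma\ge g_{\max}-g_{\min}\ge2\max_{i<j}|c_{ij}|\ge4/d^2 .
\end{equation}

\begin{definition}
A correlation matrix $X$ is \emph{$\delta$-optimal} if $\hat g(X)\ge S^+-\delta\Gamma$.
\end{definition}

The following facts are due to Goemans and Williamson \cite{GW} and Nesterov \cite{Nesterov}.

\begin{prop}\label{prop:round}
Let $X$ be $\delta$-optimal, $0\le\delta\le1$, and let $y$ be the sign vector of a sample from $\mathcal N(0,X)$.
\begin{enumerate}[label=(\roman*)]
\item For the problems of Example~\ref{ex:cut}, $\E g(y)\ge\GW(1-\delta)g_{\max}$.
\item If $g$ is a positive semidefinite quadratic form, $\E g(y)\ge\frac2\pi(1-\delta)g_{\max}$.
\item For every $g$, $\E g(y)-g_{\min}\ge(2-\frac\pi2-\delta)(g_{\max}-g_{\min})$.
\end{enumerate}
\end{prop}

\section{RL Training}\label{sec:rl}

\subsection{Approximation Scheme}

A \emph{seed} is a standard Gaussian vector $\omega=(z,\xi)\in\R^k\times\R^d$. It is drawn at the start of an episode and kept in the state. We model the Q-value of appending $x_l$ to $x_{\le l-1}$ by
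\begin{equation}\label{eq:scheme}
Q_l(\omega,x_{\le l})\triangleq b_l(\omega)+\sum_{j\le l}x_j\big(\ip{w_{lj}}{z}+\beta\xi_j\big).
\end{equation}
The weights $w_{lj}\in\R^k$ are trained. The baseline $b_l(\omega)$ is a free parameter for each seed in the current batch. The small constant $\beta>0$ is fixed, so the terms $\beta x_j\xi_j$ form the untrained offset of an affine scheme, as in \cite[\S4.4]{DSWM}.

Each ingredient has a counterpart in practice: latent inputs to CO policies \cite{SUMO}, baselines shared between rollouts \cite{POMO}, and random untrained offsets \cite{Osband}. We remove the per-seed baseline in \S\ref{sec:embedding}.

Write $\theta_i\triangleq w_{ii}$, so that $\theta\in\R^{d\times k}$. The greedy action at step $i$ is
\begin{equation}\label{eq:greedy}
y_i(\omega)\triangleq\sign\big(\ip{\theta_i}{z}+\beta\xi_i\big).
\end{equation}
It depends on the seed but not on the earlier tokens. For the analysis, put
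\[
\rho_i\triangleq\sqrt{\norm{\theta_i}^2+\beta^2},\qquad v_i(\theta)\triangleq\theta_i/\rho_i .
\]
Then $y$ is the sign vector of a sample from $\mathcal N(0,X(\theta))$, where $X(\theta)$ is the correlation matrix with off-diagonal entries $\ip{v_i}{v_j}$.

\subsection{The Exploration--Exploitation Loop}

Algorithm~\ref{alg} alternates between collecting data and fitting. We write $p$ for the exploration rate: the \emph{$p$-greedy} policy takes a uniformly random action with probability $p$, independently at each step, and the greedy action otherwise. Since the MDP is layered, the backward sweep in Lines~\ref{line:for}--\ref{line:fit} is what $d$ iterations of FQI on the batch compute. Ties between least-squares solutions may be broken arbitrarily. Line~\ref{line:soft} is the soft update of \cite{DDPG}.

\begin{algorithm}[ht]
\caption{FQI with exploration and soft updates}\label{alg}
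\begin{algorithmic}[1]
\State \textbf{input:} $T$, $n$, $p\in(0,1)$, $\eta\in(0,1)$, initial weights $w^0$
\For{$t=0,\dots,T-1$}
\State draw $n$ seeds; from each, run two independent episodes that are $p$-greedy for $w^t$
\State $\hat Q_{d+1}:=0$
\For{$l=d,\dots,1$}\label{line:for}
\State fit $\hat Q_l$ of the form \eqref{eq:scheme} to $r_l(x_{\le l})+\max_a\hat Q_{l+1}(\omega,x_{\le l}a)$ by least squares\label{line:fit}
\EndFor
\State $w^{t+1}:=(1-\eta)w^t+\eta\hat w$, where $\hat w$ are the fitted weights\label{line:soft}
\EndFor
\State \textbf{output:} the greedy policy of $w^T$
\end{algorithmic}
\end{algorithm}

Given an accuracy $\epsilon\in(0,1/2]$, we set
\begin{equation}\label{eq:kappa}
\kappa\triangleq(1-p)\sqrt{2/\pi},\qquad N\triangleq\frac{dk}{\epsilon\,p(1-p)},
\end{equation}
and choose
\begin{equation}\label{eq:params}
\beta=\kappa\epsilon/d^3,\qquad\eta=\beta/3,\qquad n\ge N^{K_0},\qquad T=\lceil n^{3/4}\rceil ,
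\end{equation}
where $K_0$ is a sufficiently large absolute constant. None of these depend on $c$. We write $a\lesssim b$ if $a\le N^{O(1)}b$ with an absolute exponent. Finitely many such factors occur below, and we take $K_0$ so large that each is at most $n^{0.001}$.

\subsection{A Single Round}

Let $A\triangleq\kappa C$, and let $\hat\theta_i\triangleq\hat w_{ii}$ be the weights fitted in one round.

\begin{lemma}\label{lem:round}
Condition on the past, and let $\theta$ be the current weights. Then
\[
\hat\theta=Av(\theta)+Z+R,
\]
where, uniformly in $\theta$,
\begin{enumerate}[label=(\roman*)]
\item $\E Z=0$ and $\E\norm Z^4\lesssim n^{-2}$;
\item with probability at least $1-n^{-2}$, both $\norm{Z+R}\le n^{-0.49}$ and $\norm R\le n^{-0.9}$;
\item $\E\ip UZ^2\gtrsim n^{-1}$ for every $U\in\R^{d\times k}$ with $\norm U=1$ and $\norm{CU}\ge\beta$.
\end{enumerate}
\end{lemma}

We call a round \emph{regular} if the two bounds in (ii) hold. The factor $1-p$ in $A$ shows why feedback matters. Under fixed uniform sampling, which is the case $p=1$, the fit tends to zero as the batch grows, and the greedy policy returns a random string.

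\subsection{Mean Dynamics}

By Lemma~\ref{lem:round}, the weights evolve by
\begin{equation}\label{eq:dyn}
\theta^{t+1}=\theta^t+\eta\big(h(\theta^t)+Z_t+R_t\big),\qquad h(\theta)\triangleq Av(\theta)-\theta .
\end{equation}
Define the potential
\[
L(\theta)\triangleq\tfrac12\ip v{Av}+\Phi(v),\qquad\Phi(v)\triangleq\beta\sum_i\sqrt{1-\norm{v_i}^2}=\sum_i\beta^2/\rho_i .
\]
The first term equals $\kappa(\hat g(X(\theta))-c_0)$, and $0\le\Phi\le d\beta\le1$. In particular, $-1\le L\le2$.

\begin{lemma}\label{lem:ascent}
Let $\theta'=\theta+\eta(h(\theta)+e)$, and suppose that all rows of $\theta$ and $\theta'$ have norm at most $2$. Then
\[
L(\theta')-L(\theta)\ge\frac\beta{12}\norm{\theta'-\theta}^2-\frac12\norm e^2 .
\]
\end{lemma}

The derivative $H=H(\theta)$ of the map $v$ is block diagonal, with blocks $(I-v_iv_i^\top)/\rho_i$. Block $i$ has eigenvalue $1/\rho_i$ orthogonally to $\theta_i$ and $\beta^2/\rho_i^3$ along $\theta_i$. Thus $0\prec H\preceq I/\beta$. The derivative of $h$ is $AH-I$, and the largest eigenvalue of $AH$ is
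\begin{equation}\label{eq:lambda}
\lambda(\theta)\triangleq\max_{U\ne0}\frac{\ip U{AU}}{\ip U{H^{-1}U}} .
\end{equation}
Below a certain level of the potential, every point is either far from stationary or unstable. That level is
\[
L^*\triangleq\kappa\Big(S^+-c_0-\frac\Gamma{k-1}\Big)-2d\beta .
\]

\begin{lemma}\label{lem:landscape}
If $L(\theta)<L^*$, then $\norm{h(\theta)}>\beta$ or $\lambda(\theta)>1+\beta$.
\end{lemma}

\subsection{The Optimality Gap}

The mean dynamics alone can stall. For example, $\theta=0$ is a fixed point. Lemma~\ref{lem:round}(iii) shows that the sampling error has a component in every unstable direction, and this suffices to leave such points.

\begin{lemma}\label{lem:escape}
Let $m=\lceil n^{0.01}\rceil$. Condition on the past at time $t$, and suppose that $L(\theta^t)<L^*$. With probability at least $n^{-0.001}$, either one of the next $m$ rounds is not regular, or $\norm{\theta^{t+j}-\theta^t}>n^{-1/3}$ for some $j\le m$.
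\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider any instance of \eqref{eq:cop} with any rewards satisfying \eqref{eq:normal}. Run Algorithm~\ref{alg} with the parameters \eqref{eq:params}, from any weights with $\max_i\norm{w^0_{ii}}\le2$, such as $w^0=0$. With probability at least $1-2/n$, the matrix $X(\theta^T)$ is $\delta$-optimal for
\[
\delta=\frac1{k-1}+\epsilon .
\]
\end{theorem}

The algorithm runs $2nT$ episodes and solves $dT$ linear least-squares problems. For $n=\lceil N^{K_0}\rceil$ it therefore uses $N^{O(1)}$ arithmetic operations and reward evaluations. Proposition~\ref{prop:round} gives the following.

\begin{coro}\label{coro:ratios}
With probability at least $1-2/n$ over training, greedy generation from a fresh seed has expected objective value at least
\begin{enumerate}[label=(\roman*)]
\item $\GW(1-\delta)\,g_{\max}$ for Max-Cut and Max-2SAT;
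\item $\frac2\pi(1-\delta)\,g_{\max}$ for positive semidefinite $g$;
\item $g_{\min}+(2-\frac\pi2-\delta)(g_{\max}-g_{\min})$ for arbitrary $g$.
\end{enumerate}
\end{coro}

Every Max-Cut ratio below $\GW$ is thus attained with a constant $k$. Already $k=4$ gives $0.58$ for small $\epsilon$. Yet for each seed the learned values lie in one fixed space of dimension $O(d^2)$. By Theorem~\ref{thm:rank}, there are graphs on which they miss $V^*$ by a constant fraction of the total weight.

\subsection{The Choice of Embedding}\label{sec:embedding}

The per-seed baselines and paired episodes are what allow an arbitrary exploration rate. If we explore heavily, both can be dropped. The embedding is then fixed, with $d+kd(d+1)/2$ trained parameters.

\begin{theorem}\label{thm:plain}
In Algorithm~\ref{alg}, replace \eqref{eq:scheme} by
\[
Q_l(\omega,x_{\le l})=b_l+\frac1n\sum_{j\le l}x_j\big(\ip{w_{lj}}z+\beta\xi_j\big),\qquad b_l\in\R .
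\]
Take $p=1-1/n$, and fit each layer on its own batch of $n^3$ independent episodes, each with a fresh seed. Then Theorem~\ref{thm:main} and Corollary~\ref{coro:ratios} hold with \eqref{eq:kappa} replaced by $\kappa=\sqrt{2/\pi}$ and $N=dk/\epsilon$.
\end{theorem}

One might expect that enlarging the scheme can only help. The most obvious features missing from \eqref{eq:scheme} are the tokens themselves.

\begin{prop}\label{prop:trap}
Add the features $x_1,\dots,x_l$ to \eqref{eq:scheme}, and consider Algorithm~\ref{alg} with each fit replaced by its infinite-batch limit. For all $m\ge2$ and $p\in(0,1)$, there is a graph on $4m$ vertices with the following property. For every sufficiently small $\beta$, every $k$, and every $\eta$, there is a nonempty open set of initial weights from which the expected greedy cut never exceeds $(\frac12+\frac1m)g_{\max}$.
\end{prop}

\section{Summary and Outlook}\label{sec:summary}

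We showed that a value-based RL algorithm, given only rewards, reaches the optimal approximation constants for Max-Cut and for positive semidefinite quadratic maximization. It does so although its approximation scheme cannot represent $V^*$. The embedding matters because it determines which relaxation the training loop optimizes.

The result has limits. The polynomial in our bound has a very large degree, which we made no attempt to reduce, and we claim no speed advantage over SDP solvers. We analyze affine schemes trained on one instance, so neural networks and generalization across instances are not covered. For Max-2SAT, specialized algorithms achieve better ratios than $\GW$. It remains open whether one RL algorithm attains the optimal ratio for every constraint satisfaction problem, and whether a similar mechanism exists for constrained problems such as the traveling salesman problem.

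\appendix
\section{Proofs}

\subsection{Proofs of Section~\ref{sec:mdp}}\label{app:mdp}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $d$ be large, and put $s=\lfloor d/41\rfloor$ and $m=10s$.

\emph{A family of triples.} Call a set of triples from $\{1,\dots,s\}$ \emph{even} if it covers every element an even number of times. An even set of $j$ triples covers at most $3j/2$ elements. Among $m$ independent uniform triples, the expected number of even sets of size $j$ is therefore at most
\[
\binom mj\binom s{3j/2}\Big(\frac{3j}{2s}\Big)^{3j}\le(K_1j/s)^{j/2}
\]
for an absolute constant $K_1\ge1$. With $\gamma=1/(16K_1)$, the sum over $1\le j\le\gamma s$ is at most $1/3$. We may thus fix triples $\tau_1,\dots,\tau_m$ among which every nonempty even set has more than $\gamma s$ members.

\emph{A random instance.} Group the first $2m$ vertices into $m$ pairs, and denote their signs by $x$. Denote the signs of the next $s$ vertices by $u$. For each $e\le m$, independently choose a uniform vertex $i(e)$ of pair $e$ and a uniform sign $\sigma_e$. Consider the constraints
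\[
x_{i(e)}\prod_{j\in\tau_e}u_j=\sigma_e .
\]
We encode constraint $e$ by a clique on its four vertices and on new auxiliary vertices, two if $\sigma_e=1$ and one if $\sigma_e=-1$. Give the four vertices mass $1$ and the auxiliary vertices mass $2$. Give each clique edge weight four times the product of the masses of its ends. Weights of parallel edges are added. At most $41s$ vertices are used, and any others are left isolated.

The weight cut in a clique is the square of its total mass minus the square of its signed mass. The minimum of the latter square over the auxiliary signs is $0$ if the constraint holds and $4$ otherwise. Each clique has weight at most $104$, so $W\le104m$. No edge joins two of the first $2m$ vertices. Hence, on the layer $l=2m$,
\[
V^*(x)=\text{const}-4\operatorname{viol}(x),
\]
where $\operatorname{viol}(x)$ is the least number of violated constraints over all $u$.

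Let $\nu_0$ be the uniform law of $x$. Let $\nu$ be the law obtained by drawing $u$ uniformly, setting each $x_{i(e)}$ to satisfy its constraint, and drawing the other signs uniformly. Under $\nu$ we have $\operatorname{viol}=0$. Under $\nu_0$, Hoeffding's inequality and a union bound over $u$ give $\Pr[\operatorname{viol}\le0.3m]\le2^se^{-0.08m}=o(1)$, so $\E_{\nu_0}\operatorname{viol}\ge m/4$. If $V$ is the assumed approximation for this instance, then $f=V/W$ satisfies $|f|\le2$ and
\begin{equation}\label{eq:gap}
\E_\nu f-\E_{\nu_0}f\ge\frac1{104}-\frac2{300}\ge\frac1{400}.
\end{equation}

\emph{A fixed function cannot separate the two laws.} Fix $\phi:\{\pm1\}^{2m}\to[-1,1]$, with Fourier coefficients $\hat\phi(S)$. The mean of $\prod_{i\in S}x_i$ under $\nu$ is $\prod_{e\in F}\sigma_e$ if $S=i(F)$ for an even set $F$, and is zero otherwise. These products of signs are orthonormal for distinct $F$. A given $S$ consists only of chosen vertices with probability at most $2^{-|S|}$. Averaging over the instance, we get
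\[
\E\big(\E_\nu\phi-\E_{\nu_0}\phi\big)^2\le\sum_{|S|>\gamma s}2^{-|S|}\hat\phi(S)^2\le2^{-\gamma s}.
\]
By Auerbach's lemma, the restriction of $\mathcal V$ to this layer has a basis of functions bounded by $1$ in which every $f$ has coefficients at most $\max|f|$ in absolute value. Expanding $f$ in this basis and averaging \eqref{eq:gap} over the instance gives $1/400\le2\cdot2^{-\gamma s/2}\dim\mathcal V$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
We use the identity $\E y_iy_j=\frac2\pi\arcsin X_{ij}$. In case (i), the definition of $\GW$, applied to each term, gives $\E g(y)\ge\GW\hat g(X)$. Also $S^-\ge0$, so $\hat g(X)\ge(1-\delta)S^+$.

The series of $\arcsin t-t$ has nonnegative coefficients. By the Schur product theorem, the entrywise expression $Y=(\arcsin X-X)/(\frac\pi2-1)$ is a correlation matrix. Therefore
\[
\E g(y)=\tfrac2\pi\hat g(X)+\big(1-\tfrac2\pi\big)\hat g(Y)\ge S^-+\tfrac2\pi(1-\delta)\Gamma .
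\]
In case (ii) we have $S^-\ge0$, and the claim follows. The same identity at a minimizer of $\hat g$ gives $g_{\min}\le S^-+(1-\frac2\pi)\Gamma$. Hence
\[
\E g(y)-g_{\min}\ge\big(\tfrac2\pi(2-\delta)-1\big)\Gamma,\qquad g_{\max}-\E g(y)\le\big(1-\tfrac2\pi(1-\delta)\big)\Gamma .
\]
The two right-hand sides sum to $\frac2\pi\Gamma$, and the first is a fraction $2-\frac\pi2-\delta$ of that sum. This gives (iii).
\end{proof}

\subsection{Proofs of Section~\ref{sec:rl}}\label{app:rl}

We use the Marcinkiewicz--Zygmund inequality in the following form. For fixed $a\ge2$, an average of $n$ i.i.d.\ centered variables has $L^a$ norm at most $O(n^{-1/2})$ times that of one variable. Consider i.i.d.\ arrays with $N^{O(1)}$ entries, each of $L^{1000}$ norm $\lesssim1$. Taking $a=1000$ and applying Markov's inequality gives
\begin{equation}\label{eq:conc}
\Pr\big[\norm{\text{average of $n$ arrays}-\text{mean}}>n^{-0.495}\big]\le n^{-4}.
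\end{equation}
For $n^3$ arrays, the same holds with threshold $n^{-1.495}$.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\emph{Step 1: the backward sweep.} For $l<d$,
\[
\max_a\hat Q_{l+1}(\omega,x_{\le l}a)=\hat b_{l+1}(\omega)+\big|\ip{\hat\theta_{l+1}}z+\beta\xi_{l+1}\big|+\sum_{j\le l}x_j\big(\ip{\hat w_{l+1,j}}z+\beta\xi_j\big).
\]
The first two terms depend only on $\omega$, so they are absorbed by $b_l(\omega)$. Put $\tilde r_l=r_l$ for $l<d$ and $\tilde r_d=r_d-\beta\ip x\xi$. Put $\hat u_{lj}=\hat w_{lj}-\hat w_{l+1,j}$, with $\hat w_{d+1,j}=0$. Then $\hat u_l=(\hat u_{lj})_{j\le l}$ is the regression coefficient of $\tilde r_l$ on $(x_jz)_{j\le l}$ with a free intercept for each seed, and
\[
\hat\theta_i=\sum_{l\ge i}\hat u_{li}.
\]
Let $x,x'$ be the two episodes of a seed. Write
\[
D=\frac{x-x'}2,\qquad M=\frac{x+x'}2,\qquad\Delta f=\frac{f(x)-f(x')}2,\qquad\psi_l=(D_jz)_{j\le l}.
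\]
Minimizing over the intercepts shows that $\hat u_l$ is the ordinary least-squares coefficient of $\Delta\tilde r_l$ on $\psi_l$, computed from $n$ i.i.d.\ samples.

\emph{Step 2: the mean.} Given $\omega$, all coordinates of $x$ and $x'$ are independent, and $x_j$ and $x'_j$ have mean $(1-p)y_j$. So the $D_j$ are independent and centered, with
\[
\E[D_j^2\mid\omega]=q\triangleq\frac{1-(1-p)^2}2\ge\frac p2 .
\]
This value does not depend on $\omega$, and therefore $\E\psi_l\psi_l^\top=qI$. The population coefficients are $u_{li}=\E[\Delta\tilde r_l\,D_iz]/q$. The same expectation vanishes when $l<i$, because $D_i$ is then independent of $\Delta\tilde r_l$ given $\omega$. Moreover,
\begin{equation}\label{eq:total}
\sum_{l}\Delta\tilde r_l=\Delta g-\beta\ip D\xi=\sum_jD_j\big((CM)_j-\beta\xi_j\big).
\end{equation}
Given $(\omega,M)$, we have $D_j=0$ where $M_j\neq0$, and the remaining $D_j$ are independent uniform signs. Writing $I_j=1-M_j^2$, we obtain
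\begin{equation}\label{eq:signs}
\E[D_iD_j\mid\omega,M]=I_i\,\mathbf 1_{i=j}.
\end{equation}
Given $\omega$, the variable $I_i$ has mean $q$ and is independent of $(CM)_i$. Hence
\[
F_i\triangleq\sum_{l\ge i}u_{li}=\frac1q\E\big[I_i\big((CM)_i-\beta\xi_i\big)z\big]=(1-p)\sum_jC_{ij}\E[y_jz].
\]
The variable $G_j=(\ip{\theta_j}z+\beta\xi_j)/\rho_j$ is standard normal, $y_j=\sign G_j$, and $\E[z\mid G_j]=G_jv_j$. So $\E[y_jz]=\sqrt{2/\pi}\,v_j$, and $F=Av(\theta)$.

\emph{Step 3: the error.} Let $e_l=\Delta\tilde r_l-\ip{u_l}{\psi_l}$, so that $\E[\psi_le_l]=0$. Define $\zeta\in\R^{d\times k}$ by
\[
\zeta_i=\frac1qD_iz\sum_{l\ge i}e_l .
\]
Let $Z$ be the average of $\zeta$ over the $n$ seeds, and let $R=\hat\theta-F-Z$. We have $|\Delta r_l|\le1$, $|D_j|\le1$, and $1/q\lesssim1$, and $\omega$ is Gaussian. So all fixed moments of the entries of $\zeta$, $\psi_le_l$, and $\psi_l\psi_l^\top$ are $\lesssim1$, uniformly in $\theta$. This proves (i).

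Write $\E_n$ for the average over the batch. By \eqref{eq:conc}, with probability at least $1-n^{-2}$, both $\norm{\E_n\psi_l\psi_l^\top-qI}$ and $\norm{\E_n\psi_le_l}$ are at most $n^{-0.495}$ for every $l$. On this event the fits are unique, and
\[
\hat u_l-u_l=(\E_n\psi_l\psi_l^\top)^{-1}\E_n\psi_le_l
\]
differs from $q^{-1}\E_n\psi_le_l$ by $\lesssim n^{-0.99}$. Summing the $i$-th blocks over $l\ge i$ gives $\norm R\lesssim n^{-0.99}$ and $\norm Z\lesssim n^{-0.495}$. This proves (ii).

\emph{Step 4: the variance.} Put $a_i=\ip{U_i}z$. For $l<i$, the residual $e_l$ does not involve coordinate $i$, so $\E[D_ie_l\mid\omega,M]=0$. In this conditional expectation we may therefore extend the sum in $\zeta_i$ to all $l$. By \eqref{eq:total} and \eqref{eq:signs},
\begin{equation}\label{eq:cond}
\E[\ip U\zeta\mid\omega,M]=\frac1q\sum_ia_iI_i\Big(\sum_jC_{ij}M_j-\beta\xi_i-\ip{F_i}z\Big).
\end{equation}
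Fix $\omega$. The $M_j$ are independent, and
\[
\Var M_j=q,\qquad\Var I_j=q(1-q),\qquad\Cov(I_j,M_j)^2=q^2(1-p)^2=q^2(1-2q).
\]
Expand \eqref{eq:cond} in the centered variables $\bar I_j$ and $\bar M_j$. The part that involves exactly the two coordinates $i$ and $j$ is
\[
q^{-1}C_{ij}\big(a_i\bar I_i\bar M_j+a_j\bar I_j\bar M_i\big).
\]
These parts are orthogonal to each other and to all remaining terms. Since $2|a_ia_j|\le a_i^2+a_j^2$, each has second moment at least
\[
q^{-2}C_{ij}^2(a_i^2+a_j^2)\big(q^2(1-q)-q^2(1-2q)\big)=q\,C_{ij}^2(a_i^2+a_j^2).
\]
Sum over the pairs, average over $\omega$, and apply Jensen's inequality. This gives
\[
\E\ip U\zeta^2\ge q\sum_i\norm{C_i}^2\norm{U_i}^2\ge\frac qd\norm{CU}^2,
\]
where the last step uses $\norm{CU}\le\sum_i\norm{C_i}\norm{U_i}$ and Cauchy--Schwarz. Since $\E\ip UZ^2=\E\ip U\zeta^2/n$, (iii) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ascent}]
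Let $v'=v(\theta')$, $\Delta v=v'-v$, and $\Delta\theta=\theta'-\theta$. The function $\Phi$ is concave, and its gradient at $v'$ is $-\theta'$. So $\Phi(v')-\Phi(v)\ge-\ip{\theta'}{\Delta v}$. The update rule gives $Av-\theta'=(\eta^{-1}-1)\Delta\theta-e$. Since $A$ has operator norm at most $1$,
\begin{align*}
L(\theta')-L(\theta)&\ge\ip{Av-\theta'}{\Delta v}-\tfrac12\norm{\Delta v}^2\\
&\ge(\eta^{-1}-1)\ip{\Delta\theta}{\Delta v}-\norm{\Delta v}^2-\tfrac12\norm e^2 .
\end{align*}
We have $\Delta v=\bar H\Delta\theta$, where $\bar H$ is the average of $H$ over the segment from $\theta$ to $\theta'$. On this segment $\rho_i^2\le5$, so $(\beta^2/12)I\preceq\bar H\preceq I/\beta$. Thus
\[
\norm{\Delta v}^2\le\beta^{-1}\ip{\Delta\theta}{\Delta v},\qquad\ip{\Delta\theta}{\Delta v}\ge\frac{\beta^2}{12}\norm{\Delta\theta}^2 .
\]
It remains to note that $\eta^{-1}-1-\beta^{-1}\ge\beta^{-1}$.
\end{proof}

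\begin{proof}[Proof of Lemma~\ref{lem:landscape}]
Neither $L$ nor $L^*$ depends on $c_0$, so take $c_0=0$. Suppose that $\norm{h(\theta)}\le\beta$ and $\lambda(\theta)\le1+\beta$. We show that $L(\theta)\ge L^*$, using the random test direction of \cite{MMMO}.

Let $X^*$ maximize $\hat g$, and let $G\in\R^{d\times k}$ have independent $\mathcal N(0,X^*)$ columns. Let $o_i$ be a unit vector parallel to $\theta_i$, chosen arbitrarily if $\theta_i=0$. Put $U_i=(I-o_io_i^\top)G_i$. Then $\ip U{H^{-1}U}=\sum_i\rho_i\norm{U_i}^2$, and
\[
\E\ip{U_i}{U_j}=X^*_{ij}\big(k-2+\ip{o_i}{o_j}^2\big).
\]
By the Schur product theorem, the entries $X_{ij}^*\ip{o_i}{o_j}^2$ form a correlation matrix, at which $\hat g$ is at least $S^-$. Taking expectations in $\ip U{AU}\le(1+\beta)\ip U{H^{-1}U}$ therefore gives
\begin{equation}\label{eq:second}
2\kappa\big((k-2)S^++S^-\big)\le(1+\beta)(k-1)\sum_i\rho_i .
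\end{equation}
Since $\rho_i=\ip{\theta_i}{v_i}+\beta^2/\rho_i$, we have
\[
\sum_i\rho_i=\ip{Av}v-\ip{h(\theta)}v+\Phi(v).
\]
The right-hand side is at most $2L(\theta)+d\beta$. It is also at most $2+2d\beta\le4$. Hence $(1+\beta)\sum_i\rho_i\le2L(\theta)+3d\beta$. Dividing \eqref{eq:second} by $2(k-1)$ gives $\kappa(S^+-\Gamma/(k-1))\le L(\theta)+2d\beta$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Let $\mathcal E$ be the event that the next $m$ rounds are regular and $\norm{\theta^{t+j}-\theta^t}\le n^{-1/3}$ for all $j\le m$. We must show that $\Pr[\mathcal E]\le1-n^{-0.001}$.

If $\norm{h(\theta^t)}>\beta$, a regular first round moves the weights by at least $\eta(\beta-n^{-0.49})>n^{-1/3}$, so $\mathcal E$ is empty. By Lemma~\ref{lem:landscape}, we may thus assume that $\lambda=\lambda(\theta^t)>1+\beta$.

Let $H=H(\theta^t)$, and let $U$ be a maximizer in \eqref{eq:lambda} with $\norm U=1$. Then $HAU=\lambda U$. Since $H^{-1}\succeq\beta I$, we have $\lambda\le1/\beta$ and
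\[
\norm{CU}\ge\ip U{AU}=\lambda\ip U{H^{-1}U}\ge\beta .
\]
So Lemma~\ref{lem:round}(iii) applies to $U$. Put $\gamma=1+\eta(\lambda-1)$, which lies in $[1+\beta^2/3,\,4/3]$, and define
\[
Y=\sum_{j=0}^{m-1}\gamma^{-j-1}\big(\ip U{h(\theta^t)}+\ip U{Z_{t+j}}\big).
\]

\emph{On $\mathcal E$, the variable $Y$ is small.} Let $s_j=\ip U{\theta^{t+j}-\theta^t}$. The second derivatives of $v$ are $O(\beta^{-2})$ everywhere. Expanding $h$ around $\theta^t$ in \eqref{eq:dyn} gives
\[
s_{j+1}=\gamma s_j+\eta\big(\ip U{h(\theta^t)}+\ip U{Z_{t+j}}+\iota_j\big),
\]
where $\iota_j$ collects the Taylor remainder and $\ip U{R_{t+j}}$. On $\mathcal E$ we have $|\iota_j|\lesssim n^{-2/3}$. Solving the recursion, with $s_0=0$, yields
\[
Y=\frac{\gamma^{-m}s_m}{\eta}-\sum_{j<m}\gamma^{-j-1}\iota_j .
\]
Here $\gamma^{-m}\le e^{-m\beta^2/6}\le1/n$ and $\sum_j\gamma^{-j-1}\le3/\beta^2$. Hence $|Y|\lesssim n^{-2/3}$ on $\mathcal E$.

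\emph{The variable $Y$ is often large.} We now make no restriction to $\mathcal E$. Write $Y=Y_0+Y_1$, where $Y_0$ is the deterministic part. By Lemma~\ref{lem:round}(i), $Y_1$ is a sum of martingale differences. These are orthogonal, so part (iii) gives
\[
\E Y^2\ge Y_0^2+\gamma^{-2}\E\ip U{Z_t}^2\gtrsim Y_0^2+n^{-1}.
\]
By part (i) and Minkowski's inequality, $\E Y^4\lesssim Y_0^4+n^{-2}$. The Paley--Zygmund inequality now gives
\[
\Pr\big[Y^2\ge\tfrac12\E Y^2\big]\ge\frac{(\E Y^2)^2}{4\E Y^4}\gtrsim1 .
\]
So $|Y|\gtrsim n^{-1/2}$ with probability at least $n^{-0.001}$. That event is disjoint from $\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Form $J=\lfloor T/m\rfloor\ge n^{0.73}$ consecutive windows of $m=\lceil n^{0.01}\rceil$ rounds. Call a window \emph{successful} if $L\ge L^*$ at its start, or if the event in Lemma~\ref{lem:escape} occurs. Given the past, each window is successful with probability at least $n^{-0.001}$. By Azuma's inequality, at least $n^{0.72}$ windows are successful, except with probability $1/n$. All $T$ rounds are regular, except with probability $Tn^{-2}\le1/n$. Assume that both events hold.

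In a regular round, $\norm{\hat\theta_i}\le\norm{(Av)_i}+n^{-0.49}\le2$. So the rows of every $\theta^t$ have norm at most $2$, and Lemma~\ref{lem:ascent} applies to every round. Its negative terms sum to at most $Tn^{-0.98}\le d\beta$.

Suppose that $L<L^*$ at the start of every window. Then each successful window contains a displacement greater than $n^{-1/3}$. By Cauchy--Schwarz, its squared step lengths sum to at least $n^{-2/3}/m$. Therefore
\[
L(\theta^T)-L(\theta^0)\ge n^{0.72}\cdot\frac\beta{12}\cdot\frac{n^{-2/3}}m-d\beta\ge n^{0.04}-1 ,
\]
which contradicts $-1\le L\le2$. Hence $L\ge L^*$ at some time, and so $L(\theta^T)\ge L^*-d\beta$. Since $\Phi\le d\beta$,
\[
\hat g(X(\theta^T))\ge S^+-\frac\Gamma{k-1}-\frac{4d\beta}\kappa .
\]
Finally, $4d\beta/\kappa=4\epsilon/d^2\le\epsilon\Gamma$ by \eqref{eq:range}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
The greedy rule is still \eqref{eq:greedy}. The proof of Theorem~\ref{thm:main} uses the fit only through Lemma~\ref{lem:round}, so it suffices to prove that lemma in the new setting. In this proof, $O(\cdot)$ hides factors $N^{O(1)}$.

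Constants are absorbed by $b_l$. We may therefore assume that each $r_l$ has mean zero on the uniform cube, and then $|r_l|\le2$. For distinct $i,j\le l$, let $C^{(l)}_{ij}$ be the coefficient of $x_ix_j$ in the multilinear expansion of $r_l$. Set all other entries of $C^{(l)}$ to zero. Then $\sum_lC^{(l)}=C$.

As in Step 1 above, $(\hat w_{lj}-\hat w_{l+1,j})/n$ is the coefficient of $x_jz$ in the regression of $r_l+f_l$ on $\phi_l=(1,x_1z,\dots,x_lz)$, where
\[
f_l=\frac1n\big|\ip{\hat\theta_{l+1}}z+\beta\xi_{l+1}\big|\quad(l<d),\qquad f_d=-\frac\beta n\ip x\xi .
\]
Given $\omega$, the tokens are independent with means $y_j/n$. So $\E\phi_l\phi_l^\top=I+O(n^{-1})$ and $\E r_l=O(n^{-1})$. Expand the multilinear extension of $r_lx_j$ to first order at zero, and evaluate it at $y/n$. Since $\E z=0$, this gives
\[
\E[r_lx_jz]=\frac1n\sum_iC^{(l)}_{ji}\E[y_iz]+O(n^{-2})=\frac\kappa n(C^{(l)}v)_j+O(n^{-2}).
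\]
Let $\E^{(l)}$ be the average over the batch of layer $l$, and define
\[
Z_j=n\sum_{l\ge j}(\E^{(l)}-\E)[r_lx_jz].
\]
Each batch has $n^3$ episodes, so (i) holds.

For (ii), proceed backward in $l$. Condition on the later layers, and assume inductively that $\norm{\hat\theta_{l+1}}\le2$ if $l<d$. Then $\E f_l=O(n^{-1})$ and $\E[f_lx_jz]=O(n^{-2})$. By \eqref{eq:conc}, the batch averages of $\phi_l\phi_l^\top$, $\phi_lr_l$, and $n\phi_lf_l$ are within $n^{-1.495}$ of their means, except with probability $3n^{-4}$. On this event the empirical Gram matrix is $I+O(n^{-1})$, and $\E^{(l)}[\phi_l(r_l+f_l)]=O(n^{-1})$. The coefficient of $x_jz$ is therefore $\E^{(l)}[r_lx_jz]+O(n^{-2})$. Summing over the layers $l,\dots,d$ and multiplying by $n$, we obtain
\[
\hat\theta_l=(Av)_l+Z_l+O(n^{-1}),\qquad Z_l=O(n^{-0.495}).
\]
In particular $\norm{\hat\theta_l}\le2$, which closes the induction. A union bound over the layers proves (ii).

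For (iii), the batches are independent, so
\[
\E\ip UZ^2=\frac1n\sum_l\Var\Big(r_l\sum_{j\le l}x_j\ip{U_j}z\Big).
\]
Given $\omega$, the law of $x$ is within $d/n$ of the uniform law in total variation. Up to $O(n^{-1})$, the $l$-th variance thus equals the uniform average of $\norm{r_l\sum_{j\le l}x_jU_j}^2$. The coefficient of $x_i$ in the vector-valued function $r_l\sum_{j\le l}x_jU_j$ is $(C^{(l)}U)_i$. By Bessel's inequality, the average is at least $\norm{C^{(l)}U}^2$. Since $\sum_l\norm{C^{(l)}U}^2\ge\norm{CU}^2/d\ge\beta^2/d$, (iii) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
The greedy action is now $y_i=\sign(\mu_i+\ip{\theta_i}z+\beta\xi_i)$, where $\mu_i$ is the weight of the feature $x_i$ in layer $i$. Step 2 of the proof of Lemma~\ref{lem:round}, with $(1,z)$ in place of $z$, gives the infinite-batch fit
\[
\hat\mu_i=(1-p)\sum_jC_{ij}\E y_j,\qquad\hat\theta_i=(1-p)\sum_jC_{ij}\E[y_jz].
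\]
Take four vertex sets $P_1,P_2,P_1',P_2'$ of size $m$. Join $P_1\cup P_2$ completely to $P_1'\cup P_2'$. Then delete a perfect matching between $P_1$ and $P_1'$, and one between $P_2$ and $P_2'$. Give all edges equal weight, so that $C_{ij}=-a$ on the edges for some $a>0$. The graph is bipartite, so $g_{\max}$ is its total weight.

Let $x^\circ$ equal $1$ on $P_1\cup P_1'$ and $-1$ elsewhere. At each vertex, this cuts $m$ of the $2m-1$ edges. Hence $x_i^\circ(Cx^\circ)_i=a$. Consider the convex set of weights, with nonempty interior, on which
\[
x_i^\circ\mu_i\ge(1-p)a/2\quad\text{and}\quad\norm{\theta_i}\le\beta\qquad\text{for all }i .
\]
On this set, the Gaussian tail bound gives
\[
\Pr[y_i\ne x_i^\circ]\le\chi\triangleq\exp\big(-(1-p)^2a^2/(16\beta^2)\big).
\]
So $|\E y_i-x_i^\circ|\le2\chi$ and $\norm{\E[y_iz]}=\norm{\E[(y_i-x_i^\circ)z]}\le2\sqrt\chi$. The absolute row sums of $C$ are at most $1$, and therefore
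\[
x_i^\circ\hat\mu_i\ge(1-p)(a-2\chi),\qquad\norm{\hat\theta_i}\le2\sqrt\chi .
\]
For all sufficiently small $\beta$, the fit lies in the same set. By convexity, so does the soft update. The expected greedy cut thus stays at most $\big(\frac m{2m-1}+2\chi\big)g_{\max}\le\big(\frac12+\frac1m\big)g_{\max}$.
\end{proof}

\end{document}
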